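# Speed Limits for Estimates in Univariate Families with a Fixed Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarantsev constructed bivariate families with a fixed effective domain in which the maximum likelihood estimate converges at arbitrarily fast polynomial rates. He asked whether anything similar is possible in one dimension. We find the limits for families of strictly positive univariate densities which are totally positive of order $k$; order two means monotone likelihood ratio. Suppose some estimate has a nondecreasing rate $r_n$ on a parameter set of positive Lebesgue measure. Then $r_n=o(n)$ for $k=2$, $r_n=o(\sqrt{n\ln n})$ for $k=3$, and $r_n=O(\sqrt n)$ for $k\ge4$. No smoothness is assumed. If the domain has a smallest point, then $\sum r_n^{-2}=\infty$ for $k=2$, and the rate $\sqrt{n\ln\ln\ln n}$ is impossible for $k=3$. All these thresholds are sharp, and for $k=2,3$ this is shown by maximum likelihood estimates in families of smooth densities. The converse to the series test assumes that $r_n/\sqrt n$ and $n/r_n$ are nondecreasing.

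## 1. Introduction

### 1.1. Classic results

Let $X_1,\ldots,X_n$ be independent observations with density $f(x,\theta)$, where $\theta$ is real. In regular models, the maximum likelihood estimate (MLE) $\hat\theta_n$ has rate $\sqrt n$. The familiar exceptions come from a singularity which moves with $\theta$, see [6, Chapters V, VI]. A jump of the density gives the rate $n$. A density vanishing linearly at a moving endpoint gives $\sqrt{n\ln n}$, see [15].

Sarantsev [11] found another source of fast convergence. He observes a pair $(X,W)$, where $X$ given $W$ is $\mathcal N(\theta,W)$. The effective domain is a fixed half-plane, and the MLE is a weighted least squares estimate. Depending on the law of $W$, its rate can be $\sqrt{n\ln\ln n}$, $\sqrt{n\ln n}$, or $n^a$ with any $a>1/2$. In [11, Section 2.3] he asks for a univariate example. He expects that it would need a cusp, a discontinuity, or a moving domain.

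### 1.2. Our contribution

We determine how much of this speed survives in one dimension, within the classical scale of Pólya type families. Let $\mathcal X\subset\mathbb R$ be a Borel set with a $\sigma$-finite measure $\nu$, and let $\Theta$ be an interval. Let $f_\theta=f(\cdot,\theta)$, $\theta\in\Theta$, be probability densities with respect to $\nu$.

**Assumption 1.** We have $0<f(x,\theta)<\infty$ for all $x\in\mathcal X$ and $\theta\in\Theta$.

**Definition 1.** The family is of *type $k$* (Pólya type $k$, or totally positive of order $k$) if
$$\det[f(x_i,\theta_j)]_{i,j=1}^m\ge0$$
for all $m\le k$, $x_1<\dots<x_m$ and $\theta_1<\dots<\theta_m$.

Type 2 says that $f_b/f_a$ is nondecreasing for $a<b$. A location family is of type 2 when its density is log-concave. Natural exponential families are of every type. See Karlin [7] for the theory and its statistical uses.

**Definition 2.** A *rate* is a positive nondecreasing sequence $r_n\to\infty$. It is *attainable* if there are estimates $T_n$ such that $r_n(T_n-\theta)$ is tight under $\mathbb P_\theta$ for every $\theta$ in a set of positive outer Lebesgue measure. The MLE *achieves* $r_n$ if it exists and every measurable version satisfies
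$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(|\hat\theta_n-\theta|\ge1/r_n\big)\to0.$$

Our impossibility results concern the first, weak notion. Our examples satisfy the second, strong one.

### 1.3. Motivation

The word "univariate" is no restriction by itself, since a Borel isomorphism carries the model of [11] to the line. Some hypothesis must connect the family to the order of the line, and monotone likelihood ratio is the standard one. The higher types are also natural here: given $W$, the model of [11] is of every type. Comparing its rates with ours shows what the ancillary coordinate $W$ contributes.

### 1.4. Overview of our results

Under Assumption 1, we prove the following. "Half-line" means that $\mathcal X$ has a smallest element.

| Domain | Type | Necessary for attainability | Attainable in some family |
|---|---|---|---|
| any | 2 | $r_n=o(n)$ | every such rate |
| any | 3 | $r_n=o(\sqrt{n\ln n})$ | every such rate |
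| any | $\ge4$ | $r_n=O(\sqrt n)$ | every such rate |
| half-line | 2 | $\sum r_n^{-2}=\infty$ | every such rate with $r_n/\sqrt n$ and $n/r_n$ nondecreasing |
| half-line | 3 | $\liminf r_n/\sqrt{n\ln\ln\ln n}=0$ | every $r_n=o(\sqrt{n\ln\ln\ln n})$ |

The third column consists of our main results, Theorems 1 and 2. The last column is Theorem 3, together with the normal location family for the third row. Our location examples are real-analytic. Thus four is the smallest order of total positivity for which the expectation of [11] is correct at almost every parameter value.

### 1.5. Organization of the article

Section 2 discusses earlier work and the assumptions. Section 3 treats a general domain, and Section 4 the half-line. Section 5 constructs the matching examples. The longer proofs are in Section 6.

## 2. Discussion and further research

### 2.1. Earlier work

That the Hellinger distance governs rates of estimation goes back to Le Cam [9]; see also [1]. Recent work [4, 13] shows when this benchmark can be reached, even adaptively, in location models. These results express the best rate through the Hellinger distance of a given family. We ask which rates can occur at all. We know of no earlier bound on the rate in terms of the order of total positivity.

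Two known facts point toward Theorem 1. First, by results of Schoenberg [12] and Karlin, with a converse by Khare [8], noninteger powers of certain densities with a linear edge are of type $k$ exactly when the exponent is at least $k-2$. Edges with exponents $0,1,2$ give the rates $n$, $\sqrt{n\ln n}$, $\sqrt n$. Second, a convolution of three densities of bounded variation has finite Fisher information [2]. Both facts concern location families, whereas our lower bounds assume no invariance.

We also borrow three techniques. The proof for type 4 adapts Glaeser's inequality [5] for the square root of a function. The series test is modeled on Osgood's non-explosion condition. Lemma 3 uses the Newman–Wright proof [10] of the maximal inequality for demimartingales.

### 2.2. The role of the assumptions

Assumption 1 cannot be dropped. Shifted Gamma densities with shapes one and two are of every type, and have rates $n$ and $\sqrt{n\ln n}$. Null sets of parameters must be allowed, because of Hodges' superefficient estimate. The smallest point of a half-line must belong to $\mathcal X$, since the logarithm identifies $(0,\infty)$ with $\mathbb R$.

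The whole line permits more than the half-line because it has two tails. With a fixed domain, a tail must be nearly uninformative along an infinite sequence of scales. Two tails can take turns, and our location examples are built this way.

### 2.3. Further research

We do not classify oscillating rates on the half-line: those violating the monotonicity conditions in the fourth row of the table, and those between the two conditions in the fifth row. Limit laws for the MLE in our examples are also left open.

## 3. The General Case

### 3.1. Preliminary remarks

Write $|E|$ for outer Lebesgue measure and $\|\cdot\|_B$ for the norm of $L^2(B\cap\mathcal X,\nu)$. We omit $B$ when $B=\mathcal X$. The letters $c,C$ denote positive constants which may change from line to line. Define
$$H(a,b)=\|\sqrt{f_a}-\sqrt{f_b}\|,\qquad \rho(a,b)=\int\sqrt{f_af_b}\,d\nu=1-H^2(a,b)/2.$$
For $0<u\le v$, we use the elementary bounds
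$$(\sqrt v-\sqrt u)^2\le\min\Big(v-u,\ \frac{v-u}4\ln\frac vu\Big),\qquad \sqrt v-\sqrt u\le\frac{\sqrt v}2\ln\frac vu.\tag{1}$$
If $g_\theta=Z(\theta)f_\theta$ with $Z>0$, then expanding the squares gives
$$\|\sqrt{g_b}-\sqrt{g_a}\|^2=\big(\sqrt{Z(b)}-\sqrt{Z(a)}\big)^2+\sqrt{Z(a)Z(b)}\,H^2(a,b).\tag{2}$$

### 3.2. Rates and Hellinger length

A *chain* with $K$ steps in an interval $J$ is a sequence $\mathbf a=(a_0\le\dots\le a_K)$ of points of $J$. Put
$$V_B(f,\mathbf a)=\sum_{i=1}^K\|\sqrt{f_{a_i}}-\sqrt{f_{a_{i-1}}}\|_B.$$
Let $V_B(K)$ be the supremum over all such chains, and let $V=V_{\mathcal X}$. These quantities are subadditive in $B$. The next lemma is the standard two-point argument, applied along a chain.

**Lemma 1.** *Let $r_n$ be attainable and let $F$ be a finite set. There are an interval $J=[\alpha,\beta]\subset\operatorname{int}\Theta\setminus F$, a set $E\subset J$ with $|E|>0$, and $M>0$ with the following property. For every $n$, every nonempty $E'\subset E$ contains a chain $\mathbf a$ whose number of steps $K$ satisfies*
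$$\frac{|E'|\,r_n}{2M}-1\le K\le\frac{|J|\,r_n}M,\qquad K\le2\sqrt n\,V(f,\mathbf a).\tag{3}$$

*Proof.* By countable subadditivity, for some $M$ and $J$ the set
$$E=\{\theta\in J:\ \mathbb P_\theta(r_n|T_n-\theta|<M/2)\ge3/4\text{ for all }n\}$$
has positive outer measure. Let $a,b\in E$ and $b-a\ge M/r_n$. The two events above are then disjoint, so the laws of the sample under $a$ and $b$ are at total variation distance at least $1/2$. This distance is at most $\sqrt n\,H(a,b)$. Now let $\mathbf a$ be a maximal $(M/r_n)$-separated subset of $E'$. $\square$

Taking $E'=E$, we obtain integers $K_n$ such that
$$K_n\asymp r_n,\qquad K_n\le2\sqrt n\,V(K_n).\tag{4}$$
In particular, if $V$ is bounded, then $r_n=O(\sqrt n)$.

For a reference point $x_0\in\mathcal X$, define
$$g(x,\theta)=f(x,\theta)/f(x_0,\theta),\qquad Z(\theta)=\int g_\theta\,d\nu=1/f(x_0,\theta).\tag{5}$$
For type 2, the function $g(x,\cdot)$ is nondecreasing if $x\ge x_0$ and nonincreasing if $x\le x_0$.

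**Lemma 2.** *Take a family of type 2 satisfying Assumption 1, and $J=[\alpha,\beta]\subset\Theta$.*

(A) *We have $V_B(f,\mathbf a)\le CV_B(g,\mathbf a)+C$, where $C$ depends on neither $B$ nor the chain $\mathbf a$ in $J$.*

(B) *For any $y\le z$ in $\mathcal X$, the sequence $V_{[y,z]}(K)$ is bounded.*

*Proof.* (A) Split the integral in (5) at $x_0$. This writes $Z$ as a sum of two monotone functions. Also, $Z\ge\int\min(g_\alpha,g_\beta)\,d\nu>0$ on $J$. Thus $Z$ is bounded and $Z^{-1/2}$ has bounded variation on $J$. It remains to sum the inequality
$$\|\sqrt{f_b}-\sqrt{f_a}\|_B\le Z(b)^{-1/2}\|\sqrt{g_b}-\sqrt{g_a}\|_B+Z(a)^{1/2}\big|Z(b)^{-1/2}-Z(a)^{-1/2}\big|.$$

(B) Take $x_0=y$. For $x\in[y,z]$ and $a\le b$, we have $1\le g(x,b)/g(x,a)\le g(z,b)/g(z,a)$. By (1),
$$\|\sqrt{g_b}-\sqrt{g_a}\|_{[y,z]}\le\tfrac12\sqrt{Z(\beta)}\,\big(\ln g(z,b)-\ln g(z,a)\big).$$
The right side telescopes along a chain. Now apply (A). $\square$

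### 3.3. The main result

**Theorem 1.** *Impose Assumption 1, and let $r_n$ be attainable.*

(A) *For a family of type 2, $r_n=o(n)$.*

(B) *For a family of type 3, $r_n=o(\sqrt{n\ln n})$.*

(C) *For a family of type 4, $r_n=O(\sqrt n)$. Moreover, every family of type 4 satisfying Assumption 1 is differentiable in quadratic mean at almost every $\theta$.*

In particular, in case (C) the Fisher information exists and is finite almost everywhere, although we did not even assume continuity in $\theta$. The proof is in Section 6.

## 4. The Half-Line Case

**Assumption 2.** The set $\mathcal X$ has a smallest element.

This covers $[0,\infty)$ and families of counts on $\{0,1,2,\ldots\}$. Below, $z\to\sup\mathcal X$ means that $z$ increases through points of $\mathcal X$, and reaches the maximum if there is one.

**Theorem 2.** *Impose Assumptions 1 and 2, and let $r_n$ be attainable.*

(A) *For a family of type 2, $\sum_n r_n^{-2}=\infty$.*

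(B) *For a family of type 3, $\liminf_n r_n/\sqrt{n\ln\ln\ln n}=0$.*

Part (B) is proved in Section 6.6.

*Proof of (A).* Suppose that the series converges. Take $J,E,M$ from Lemma 1, and take $x_0=\min\mathcal X$ in (5). Then $Z$ and all functions $g(x,\cdot)$ are nondecreasing.

Every tail $(z,\infty)$, $z\in\mathcal X$, has positive $\nu$-measure. Otherwise Lemma 2(B) and (4) would give $r_n=O(\sqrt n)$, and the series would diverge. Fix $z\in\mathcal X$ and put
$$\Gamma(\theta)=\int_{x>z}g(x,\theta)\,\nu(dx),\qquad J_m=\{\theta\in J:\ 2^{-m-1}<\Gamma(\theta)\le2^{-m}\}.$$
The disjoint intervals $J_m$, $m\ge m_0$, cover $J$, where $m_0\to\infty$ as $z\to\sup\mathcal X$. Let $\zeta_m$ be the oscillation of $Z$ on $J_m$, so that $\sum\zeta_m\le Z(\beta)$. The constants below do not depend on $z$ or $m$.

For $a\le b$ and $x\le z$, monotone likelihood ratio gives $g(x,b)/g(x,a)\le\Gamma(b)/\Gamma(a)$. Hence, by (1),
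$$\|\sqrt{g_b}-\sqrt{g_a}\|^2\le\big(\Gamma(b)-\Gamma(a)\big)+\big(Z(b)-Z(a)\big)\ln\frac{\Gamma(b)}{\Gamma(a)}.$$
By (2) and the Cauchy–Schwarz inequality, a chain with $K$ steps in $J_m$ satisfies
$$V(f,\mathbf a)\le C\big(\sqrt{K2^{-m}}+\sqrt{\zeta_m}\big).$$

Apply (3) with $E'=E\cap J_m$ and $n=2^m$. We get $K\le C(\sqrt K+\sqrt{2^m\zeta_m})$, and so $K\le C(1+\sqrt{2^m\zeta_m})$. Therefore,
$$|E|\le C\sum_{m\ge m_0}\big(2^{-m/2}+\sqrt{\zeta_m}\big)\frac{2^{m/2}}{r_{2^m}}\le C\Big(\sum_{m\ge m_0}\frac{2^m}{r_{2^m}^2}\Big)^{1/2}.$$
By Cauchy's condensation test, the right side tends to zero as $m_0\to\infty$. This contradicts $|E|>0$. $\square$

## 5. Convergence Rates

### 5.1. Sharpness

**Theorem 3.** *In each case below, there is a family of positive Lebesgue densities with the stated properties in which the MLE achieves the rate $r_n$.*

(A) *If $r_n=o(n)$: a real-analytic location family on $\mathbb R$ of type 2.*

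(B) *If $r_n=o(\sqrt{n\ln n})$: a real-analytic location family on $\mathbb R$ of type 3.*

(C) *If $r_n=o(\sqrt{n\ln\ln\ln n})$: a real-analytic family of type 3 with $\mathcal X=[0,\infty)$ and $\Theta=[0,1]$.*

(D) *If $r_n/\sqrt n$ and $n/r_n$ are nondecreasing and $\sum r_n^{-2}=\infty$: a family of type 2 with $\mathcal X=[0,\infty)$ and $\Theta=[0,1]$, jointly continuous and infinitely differentiable in $x$.*

*In (A) and (B), the log-likelihood is strictly concave and the MLE is unique.*

We first reduce the problem to a bound on $H$.

**Lemma 3.** *Take a family of type 2 which satisfies Assumption 1 and is continuous in $\theta$. For $b>\theta$, any MLE satisfies*
$$\mathbb P_\theta(\hat\theta_n\ge b)\le\rho(\theta,b)^n\le e^{-nH^2(\theta,b)/2}.$$
*The symmetric bound holds for $b<\theta$.*

*Proof.* For $u\ge b$, Chebyshev's inequality for oppositely monotone functions gives
$$\rho(\theta,u)=\mathbb E_b\Big[\sqrt{f_\theta/f_b}\,\sqrt{f_u/f_b}\Big]\le\rho(\theta,b)\rho(b,u)\le\rho(\theta,b).$$
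Let $Q_u$ be the law of $n$ independent observations with density $\sqrt{f_\theta f_u}/\rho(\theta,u)$. These laws increase stochastically with $u$. The density $R_u=dQ_u/d\mathbb P_\theta$ is nondecreasing in each observation.

For $b\le u_1<\dots<u_m$ and $y>0$, the sets $A_i=\{\max_{l\le i}R_{u_l}>y\}$ are increasing events. Therefore,
$$y\,\mathbb P_\theta(A_i\setminus A_{i-1})\le Q_{u_i}(A_i)-Q_{u_i}(A_{i-1})\le Q_{u_i}(A_i)-Q_{u_{i-1}}(A_{i-1}),$$
where the terms with $A_0=\emptyset$ are zero. Summing gives $\mathbb P_\theta(A_m)\le1/y$.

The square root of the likelihood ratio of $u$ to $\theta$ equals $\rho(\theta,u)^nR_u\le\rho(\theta,b)^nR_u$. By continuity in $u$, its supremum over $u\ge b$ exceeds $y$ with probability at most $\rho(\theta,b)^n/y$. If $\hat\theta_n\ge b$, this supremum is at least one. Let $y\uparrow1$. $\square$

In all our examples the MLE exists, by strong concavity or by compactness of $\Theta$. So it suffices to prove
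$$n\inf\{H^2(a,b):\ a,b\in\Theta,\ b-a=1/r_n\}\to\infty.\tag{6}$$

### 5.2. Location families

Take a discrete set $S\subset\mathbb R$, unbounded in both directions, and $p\in\{2,4\}$. With $N$ standard normal, define
$$q(v)=1+\mathbb E\big[\operatorname{dist}(v+N,S)^p\big].$$
This function is real-analytic, and it is bounded on the set of points within distance one of $S$. Hence $\int dv/q(v)$ diverges at both ends of the line. The solution of $\psi'=q(\psi)$, $\psi(0)=0$, is therefore an increasing analytic bijection of $\mathbb R$. Define the probability density
$$\varphi(x)=\varphi(0)\exp\Big(-\int_0^x\psi\Big).$$
Since $\psi'\ge1$, it is strongly log-concave, and $\varphi(0)\ge(2\pi)^{-1/2}$. Let $h(t)=H(0,t)$ for the family $\varphi(x-\theta)$.

**Lemma 4.** (A) *The family $\varphi(x-\theta)$ is of type 2. If $p=2$, it is of type 3.*

(B) *There is $t_0>0$ with the following property. Suppose $\lambda\ge10$, and either $S$ or $-S$ has no points in $(\lambda,\lambda')$. Then for $0<t\le t_0$ and $2\le\Lambda\le\min(1/t,\lambda'/2)$,*
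$$h^2(t)\ge e^{-2\lambda^2}t^2\Lambda\quad(p=4),\qquad h^2(t)\ge e^{-2\lambda^2}t^2\ln\Lambda\quad(p=2).$$

*Proof.* (A) Type 2 follows from log-concavity. Let $p=2$. The function
$$\operatorname{dist}(v,S)^2-v^2=\min_{s\in S}(s^2-2sv)$$
is concave and not affine. Hence $q''<2$ everywhere.

A smooth kernel on $\mathbb R^2$ is of type $k$ if the determinants $\det[\partial_x^i\partial_\theta^jf]_{i,j=0}^{m-1}$ are everywhere positive for $m\le k$; see [7, Chapter 2, Theorem 2.6]. Here $\partial_\theta f=\psi f$ and $\partial_\theta^2f=(\psi^2-q(\psi))f$, with $\psi=\psi(x-\theta)$. The first three determinants are
$$f,\qquad f^2q(\psi),\qquad f^3q(\psi)^3\big(2-q''(\psi)\big),$$
and all are positive.

(B) Reflecting $S$ reflects $\varphi$ and preserves $h$. So we may assume that $S$ itself misses $(\lambda,\lambda')$. We have $h^2(t)=2\int\varphi\,(1-e^{-\delta})\,dx$, where
$$\delta(x)=\frac12\int_0^{t/2}\big(\psi(x+v)-\psi(x-v)\big)\,dv\ge\frac t8\big(\bar\psi(x+t/4)-\bar\psi(x)\big),$$
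and $\bar\psi$ is $\psi$ truncated to $[1,\Lambda]$. The right side is at most $1/8$, and $2(1-e^{-y})\ge y$ on $[0,1]$. Also, $\varphi$ decreases on $[0,\infty)$. For $t/4\le\psi^{-1}(1)$, Fubini's theorem thus gives
$$h^2(t)\ge\frac t8\int_1^\Lambda\int_{\psi^{-1}(v)-t/4}^{\psi^{-1}(v)}\varphi(x)\,dx\,dv\ge\frac{t^2\varphi(0)}{32}\int_1^\Lambda\exp\Big(-\int_0^v\frac{w\,dw}{q(w)}\Big)dv.$$
By Jensen's inequality, $q(w)\ge\max(1,w-\lambda-1)^p$ for $0\le w\le\lambda'/2$. Consequently, for $1\le v\le\Lambda$,
$$\int_0^v\frac{w\,dw}{q(w)}\le\frac{(\lambda+2)^2}2+\int_1^v\frac{u+\lambda+1}{u^p}\,du.$$
This is at most $\lambda^2$ for $p=4$, and at most $\lambda^2+\ln v$ for $p=2$. Integrate over $v$, and absorb the numerical constants into a second factor $e^{-\lambda^2}$. $\square$

*Proof of Theorem 3(A), (B), (C).* Replacing $r_n$ by $\max(r_n,\sqrt n)$, we may assume $r_n\ge\sqrt n$. In the three cases, respectively, define for large $n$
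$$\xi_n=\frac n{r_n},\qquad \xi_n=\frac{n\ln r_n}{r_n^2},\qquad \xi_n=\frac{n\ln\ln\ln r_n}{4r_n^2}.$$
Then $\xi_n\to\infty$. Put $\lambda_1=10$ and $\varepsilon_j=\exp(-2\lambda_j^2)$. Recursively choose $\lambda_{j+1}\ge2\lambda_j$ so large that $r_n>\lambda_{j+1}/2$ implies $\varepsilon_j\xi_n\ge j$. For large $n$, define $j=j(n)$ by
$$\lambda_{j+1}/2<r_n\le\lambda_{j+2}/2.$$
Then $j(n)\to\infty$. Put $t=1/r_n$.

For (A) take $p=4$, and for (B) take $p=2$. In both cases, let $S=\{(-1)^i\lambda_i:i\ge1\}$. The set $(-1)^jS$ misses $(\lambda_j,\lambda_{j+2})$. Lemma 4 with $\Lambda=r_n$ gives $nh^2(t)\ge\varepsilon_j\xi_n\ge j$, which is (6).

For (C), take $p=2$ and $S=\{\pm\lambda_i:i\ge1\}$, so that $\varphi$ is even. Applying Lemma 4 to two consecutive gaps gives
$$h^2(t)/t^2\ge\max\big(\varepsilon_j\ln(\lambda_{j+1}/2),\ \varepsilon_{j+1}\ln r_n\big).$$
If $\ln r_n\ge\varepsilon_{j+1}^{-2}$, the second term is at least $\sqrt{\ln r_n}\ge\ln\ln\ln r_n$. Otherwise,
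$$\ln\ln\ln r_n\le\ln(4\lambda_{j+1}^2)\le4\ln(\lambda_{j+1}/2).$$
In either case, $nh^2(t)\ge\varepsilon_j\xi_n\ge j$.

Now restrict to the half-line. Let $g(x,\theta)=\varphi(x-\theta)$ for $x\ge0$ and $\theta\in[0,1]$, and let $f=g/Z$ with $Z(\theta)=\int_{-\theta}^\infty\varphi$. This family is analytic and of type 3. The function $Z$ is Lipschitz, with values in $[1/2,1]$. If $b-a=t$, symmetry about $(a+b)/2$ gives $\|\sqrt{g_b}-\sqrt{g_a}\|^2\ge h^2(t)/2$. By (2), $H^2(a,b)\ge h^2(t)/2-Ct^2$. Since $nt^2\le1$, we get (6). $\square$

### 5.3. The converse to the series test

*Proof of Theorem 3(D).* The family will contain infinitely many smoothed edges. Their steepness is governed by a differential equation, which does not explode because the series diverges.

*Step 1. The equation.* Multiplying the rate by a constant, we may assume $r_1\ge1$. Put
$$L_n=r_n^2/n\ge1,\qquad v_n=\ln(n/r_n).$$
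Both sequences are nondecreasing, and $v_n\to\infty$ since the series diverges. Let $\Psi_0(v)=\max\{L_n:v_n\le v\}$ for $v\ge v_1$, and $\Psi_0(v)=1$ otherwise. From $2v_n=\ln n-\ln L_n$, we get
$$2\int_{v_1}^\infty\frac{dv}{\Psi_0(v)}\ge\sum_n\frac{\ln(1+1/n)-\ln(L_{n+1}/L_n)}{L_{n+1}}\ge\sum_n\frac1{r_{n+1}^2}-\sum_n\Big(\frac1{L_n}-\frac1{L_{n+1}}\Big)=\infty.$$
By mollification, there is a smooth nondecreasing $\Psi$ with $\Psi_0(v)\le\Psi(v)\le\Psi_0(v+1)$. Thus $\Psi(v_n)\ge L_n$ and $\int^\infty dv/\Psi(v)=\infty$.

Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $A_j$ and $U_j$ recursively for $j\ge1$ by
$$A_j=\ln(j+1)+2(j+1)+\sum_{i<j}U_i(0),\qquad U_j'=-e^{A_j}\chi(U_j)\Psi(U_j+A_j),\quad U_j(2)=1.$$
Since the integral diverges, $U_j$ exists on all of $\mathbb R$. It is smooth, positive, nonincreasing and convex. Moreover, $U_j\ge1$ and $-U_j'\ge2$ on $(-\infty,2]$.

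*Step 2. The family.* Let $\Phi(v)=\int_{-\infty}^v\chi$. For $x\ge0$ and $\theta\in[0,1]$, set
$$g(x,\theta)=\exp\Big(-x-\sum_{j\ge1}\Phi\big(U_j(\theta)-U_j(x-2j)\big)\Big),\qquad f=g/Z,\quad Z(\theta)=\int_0^\infty g(x,\theta)\,dx.$$
The $j$th summand vanishes for $x\le2j$, so $g$ is smooth. Since $g\le e^{-x}$, the function $Z$ is continuous and at most one. The contribution of the $j$th summand to $\partial_\theta\ln g$ is
$$-U_j'(\theta)\,\chi\big(U_j(\theta)-U_j(x-2j)\big).$$
This is nonnegative and nondecreasing in $x$. Hence the family is of type 2, and each factor of $g$ is nondecreasing in $\theta$.

On $[0,2]$ we have $g=e^{-x}$. It follows that $H^2(a,b)\ge(1-e^{-2})(\sqrt{Z(b)}-\sqrt{Z(a)})^2$. By (2),
$$\|\sqrt{g_b}-\sqrt{g_a}\|^2\le3H^2(a,b).\tag{7}$$

*Step 3. One edge.* Fix $0\le a<b\le1$ and $t=b-a$. Put
$$w_j=\exp\Big(-2j-\sum_{i<j}U_i(b)\Big),\qquad\sigma_j=-U_j'(b).$$
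We claim that, with an absolute constant $c$,
$$H^2(a,b)\ge c\,w_j\min(\sigma_jt^2,t)\quad\text{for every }j.\tag{8}$$

Take $x=2j+y$ with $y\in[0,2]$. The product of all factors of $g$ other than the $j$th is nondecreasing in $\theta$, and is at least $e^{-2}w_j$ at $\theta=b$. By (7), it suffices to show, with $U=U_j$ and $\sigma=\sigma_j$, that
$$\int_0^2\Big(e^{-\Phi(U(b)-U(y))/2}-e^{-\Phi(U(a)-U(y))/2}\Big)^2dy\ge c\min(\sigma t^2,t).$$

Suppose $\sigma t\le4$. The points $y\in[b,2]$ with $1\le U(b)-U(y)\le2$ form an interval of length at least $1/\sigma$. On it, $\Phi(U(b)-U(y))\le2$, and the two values of $\Phi$ differ by $U(a)-U(b)\ge\sigma t$. The integrand there is at least $e^{-2}(1-e^{-\sigma t/2})^2\ge c\sigma^2t^2$.

Suppose $\sigma t>4$. For $y\in[b-t/2,b]$, the first value of $\Phi$ is zero and the second is at least $\Phi(2)\ge1$. The integrand there is at least $(1-e^{-1/2})^2$. This proves (8).

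*Step 4. Choice of the edge.* Let $t=1/r_n$ with $n$ large, and let $j$ be the largest index with $w_je^{v_n}\ge j$. Since $U_i(b)\le U_i(0)$, this index tends to infinity with $n$, uniformly in $b$. Maximality gives $w_{j+1}e^{v_n}<j+1$, and hence $v_n<U_j(b)+A_j$. Therefore,
$$w_j\sigma_j=w_je^{A_j}\Psi(U_j(b)+A_j)\ge j\,\Psi(v_n)\ge jL_n.$$
Now (8) gives $nH^2(a,b)\ge c\min(w_j\sigma_j/L_n,\ w_je^{v_n})\ge cj$. This proves (6). $\square$

### 5.4. Examples

All rates below occur in the bivariate model of [11]. We compare them with univariate families satisfying Assumption 1. Changing finitely many terms of a rate does not affect attainability.

**Example 1.** The rates $n^a$ with $a\ge1$ are impossible for type 2.

**Example 2.** The rates $n^a$ with $1/2<a<1$, and $\sqrt{n\ln^{1+\varepsilon}n}$ with $\varepsilon>0$, occur for type 2 on the line. They are impossible on the half-line, and impossible for type 3.

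**Example 3.** The rate $\sqrt{n\ln n}$, which arises in [11] from exponential $W$, occurs for type 2 even on the half-line. It is impossible for type 3.

**Example 4.** The rate $\sqrt{n\ln\ln n}$ occurs for type 3 on the line, but not for type 3 on the half-line. It is impossible for type 4.

## 6. Proofs of Theorem 1 and Theorem 2(B)

### 6.1. Overview of the proof

For types 2, 3 and 4, respectively, we show that
$$V(K)=o(\sqrt K),\qquad V(K)=o(\sqrt{\ln K}),\qquad V(K)=O(1).\tag{9}$$
This holds on each compact interval $J\subset\operatorname{int}\Theta$ which avoids a fixed set $F$ of at most two points.

Together with (4), this gives the rate bounds in Theorem 1. For (B), we get $r_n=o(\sqrt{n\ln r_n})$ and then use $r_n=o(n)$. In case (C), the curve $\theta\mapsto\sqrt{f_\theta}$ has bounded variation on $J$ with values in a Hilbert space. Such a curve is differentiable almost everywhere [3], which is the last assertion of Theorem 1.

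By Lemma 2(B), only the two tails of $\mathcal X$ matter for (9). The reflection $(x,\theta)\mapsto(-x,-\theta)$ preserves the type, so we treat only the right tail. By Lemma 2(A), we may replace $f$ by $g$.

### 6.2. Type 2

Let $z\ge x_0$ and $B=(z,\infty)$. By (1) and the Cauchy–Schwarz inequality,
$$V_B(g,\mathbf a)\le\Big(K\int_Bg_\beta\,d\nu\Big)^{1/2}.$$
The integral tends to zero as $z\to\sup\mathcal X$. This proves the first bound in (9).

### 6.3. Reduction to convex functions

From now on, the family is of type 3.

**Lemma 5.** *There is a set $F$ of at most two points such that each $J=[\alpha,\beta]\subset\operatorname{int}\Theta\setminus F$ has one of the following properties. Either $V(K)\le2$ for all $K$; or $f$ has a positive $3\times3$ minor with all parameter values above $\beta$, and another with all parameter values below $\alpha$.*

*Proof.* Let $\theta_+$ be the infimum of those $\theta$ for which the functions $f_u$, $u>\theta$, span a space of dimension at most two. Define $\theta_-$ symmetrically, and let $F=\{\theta_-,\theta_+\}$. Suppose no positive minor exists above $\beta$. Then $\theta_+\le\beta$, and so $\theta_+<\alpha$. Hence the functions $f_\theta$, $\theta\in J$, span a space of dimension at most two. The same conclusion holds if no positive minor exists below $\alpha$.

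If $f_\alpha=f_\beta$, the family is constant on $J$, because each $g(x,\cdot)$ is monotone. Otherwise $f_\theta=(1-p(\theta))f_\alpha+p(\theta)f_\beta$ on $J$. A $2\times2$ minor at $(a,b)$ is $p(b)-p(a)$ times the corresponding minor at $(\alpha,\beta)$. So $p$ is nondecreasing from $0$ to $1$. Finally, sum the inequality
$$H(a,b)\le\big|\sqrt{p(b)}-\sqrt{p(a)}\big|+\big|\sqrt{1-p(b)}-\sqrt{1-p(a)}\big|.\qquad\square$$

We may now fix $x_0<x_1<x_2$ and $\beta<c_0<c_1<c_2$ with $\det[f(x_i,c_j)]>0$. Using this $x_0$ in (5), put
$$\tau(\theta)=g(x_1,\theta),\qquad I=[\tau(\alpha),\tau(\beta)],\qquad\bar g(x)=g(x,c_2),\qquad\omega(z)=\int_{x>z}\bar g\,d\nu.$$
The function $\tau$ is nondecreasing, and $\omega(z)\to0$ as $z\to\sup\mathcal X$.

**Lemma 6.** *There are a constant $C_0$ and positive nondecreasing convex functions $G_x$ on $I$, for $x\ge x_2$, such that $g(x,\theta)=G_x(\tau(\theta))$ on $J$, and the following hold.*

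(A) *We have $G_x\le\bar g(x)$, and $G_x$ is Lipschitz with constant $C_0\bar g(x)$. For $z\ge x$, the ratio $G_z/G_x$ is nondecreasing.*

(B) *For a family of type 4 and $x>x_2$, the function $C_0\bar g(x)G_{x_2}-G_x$ is convex.*

*Proof.* Consider an $(m+1)\times2m$ matrix whose minors are all nonnegative. For $1\le i\le m+1$, let $P_i$ be its minor on rows $1,\ldots,m$ and columns $i,\ldots,i+m-1$. Let $P_i'$ be the same minor with row $m+1$ in place of row $m$. Then
$$P_1'P_{m+1}\le P_1P_{m+1}'.\tag{10}$$
Indeed, by the Desnanot–Jacobi identity, $P_iP_{i+1}'-P_i'P_{i+1}$ is the product of a minor of size $m+1$ and a minor of size $m-1$. If all minors are strictly positive, then $P_i'/P_i$ increases with $i$, which gives (10). By Whitney's theorem [14], such matrices are dense among matrices with nonnegative minors. So (10) holds in general.

(A) We have $\tau(c_2)>\tau(c_0)$, since otherwise our fixed minor would vanish. Apply (10) to $g$ with $m=2$, rows $x_0,x_1,x$ and columns $a,b,c_0,c_2$, where $a<b$ lie in $J$. This gives
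$$0\le g(x,b)-g(x,a)\le\frac{\bar g(x)}{\tau(c_2)-\tau(c_0)}\big(\tau(b)-\tau(a)\big).$$
Hence $G_x$ is well defined and Lipschitz on $\tau(J)$. Extend it to the closure by continuity, and then affinely across the gaps.

The $3\times3$ minors on rows $x_0,x_1,x$ are positive multiples of the second divided differences of $G_x$ on $\tau(J)$. So these differences are nonnegative, and the extension is convex. The ratio $G_z/G_x$ is nondecreasing on $\tau(J)$ by type 2. On each gap it is a ratio of positive affine functions, hence monotone. It is thus nondecreasing on $I$.

(B) Apply (10) with $m=3$ and rows $x_0,x_1,x_2,x$. As columns, take three points of $J$, followed by $c_0,c_1,c_2$. Here $P_4$ is a fixed positive number, and $P_4'\le C\bar g(x)$. Thus each second divided difference of $G_x$ on $\tau(J)$ is at most $C_0\bar g(x)$ times that of $G_{x_2}$, after enlarging $C_0$. The extension is a linear operation which preserves convexity, so (B) follows. $\square$

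For $B\subset(x_2,\infty)$ and an interval $I'\subset I$, define
$$\ell_B(K,I')=\sup\sum_{i=1}^K\big\|\sqrt{G_\cdot(s_i)}-\sqrt{G_\cdot(s_{i-1})}\big\|_B,$$
where the supremum is over chains $s_0\le\dots\le s_K$ in $I'$. If $\tau$ maps a chain $\mathbf a$ into $I'$, then $V_B(g,\mathbf a)\le\ell_B(K,I')$. Intervals $I'$ of length zero contribute nothing, and we ignore them.

### 6.4. Type 4

Let $s_-=\tau(\alpha)$. Let $\mu$ be the second derivative of $G_{x_2}$, a finite measure on the interior of $I$. Define
$$\mathcal M(s)=\frac1{s-s_-}+\sup_{0<v<s-s_-}\frac{\mu([s-v,s])}v.$$
The Hardy–Littlewood weak type inequality gives $|\{\mathcal M>u\}|\le C/u$. Consequently, $\int_I\sqrt{\mathcal M}<\infty$.

Fix $x>x_2$ and put $\kappa=C_0\bar g(x)$. By Lemma 6(B), for almost every $s$,
$$G_x'(s-v)\ge G_x'(s)-\kappa\mathcal M(s)v\quad\text{for almost every }v\in(0,s-s_-).$$
Take $d=G_x'(s)/(\kappa\mathcal M(s))$. By Lemma 6(A), $d\le s-s_-$. Since $G_x>0$,
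$$G_x(s)\ge\int_0^dG_x'(s-v)\,dv\ge\frac{G_x'(s)^2}{2\kappa\mathcal M(s)}.$$
Thus $0\le(\sqrt{G_x})'\le\sqrt{C_0\bar g(x)\mathcal M}$ almost everywhere. For $B=(x_2,\infty)$ and every $K$, it follows that
$$\ell_B(K,I)\le\sqrt{C_0\,\omega(x_2)}\int_I\sqrt{\mathcal M}.$$
This proves the third bound in (9).

### 6.5. Type 3

For $I'=[s,s']$, put
$$\delta(x)=G_x'(s'-)-G_x'(s+),\qquad\gamma_B(I')=\int_B\delta\,d\nu.$$
If $B\subset(y,\infty)$, the sum of $\gamma_B$ over intervals with disjoint interiors is at most $C_0\omega(y)$.

**Lemma 7.** *Let $B\subset(x_2,\infty)$, $I'=[s,s']\subset I$ and $D\ge2$. Suppose that either $K\le D$, or $B\subset(x_2,z]$ for some $z\in\mathcal X$ with $\ln(G_z(s')/G_z(s))\le D$. Then*
$$\ell_B(K,I')\le\sqrt{|I'|\,\gamma_B(I')\ln D}+C,$$
*where $C$ does not depend on $B,I',K,D,z$.*

*Proof.* First consider those $x\in B$ for which $G_x'(s'-)\le2G_x'(s+)$. For $v\in I'$, we have $G_x(v)\ge G_x'(s+)(v-s)$. Hence
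$$(\sqrt{G_x})'(v)\le\sqrt{C_0\bar g(x)/(v-s)}.$$
These $x$ contribute at most $2\sqrt{C_0\omega(x_2)|I|}$.

For the remaining $x$, we have $G_x'\le2\delta(x)$ on the interior of $I'$. Put
$$G_x^+=\max\big(G_x,\bar g(x)/D^2\big),\qquad G_x^-=\min\big(G_x,\bar g(x)/D^2\big).$$
Write $\Delta_i$ for the increment over the $i$th step of a chain. Then $\Delta_i\sqrt{G_x}=\Delta_i\sqrt{G_x^+}+\Delta_i\sqrt{G_x^-}$. By (1),
$$\big(\Delta_i\sqrt{G_x^+}\big)^2\le\tfrac12\,\delta(x)\,(s_i-s_{i-1})\,\Delta_i\ln G_x^+,\qquad\sum_i\Delta_i\ln G_x^+\le2\ln D.$$
By the Cauchy–Schwarz inequality, $G^+$ contributes at most $\sqrt{|I'|\gamma_B(I')\ln D}$.

Finally, $\Delta_i\sqrt{G_x^-}\le\sqrt{\bar g(x)}/D$. If $x\le z$, then (1) and Lemma 6(A) also give
$$\Delta_i\sqrt{G_x^-}\le\frac{\sqrt{\bar g(x)}}{2D}\,\Delta_i\ln G_z.$$
Under either hypothesis, $G^-$ contributes at most $\sqrt{\omega(x_2)}$. $\square$

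Apply Lemma 7 with $B=(z,\infty)$, $I'=I$ and $D=K$:
$$\ell_B(K,I)\le\sqrt{C_0|I|\,\omega(z)\ln K}+C.$$
Since $\omega(z)$ can be made arbitrarily small, the second bound in (9) follows. This completes the proof of Theorem 1. $\square$

### 6.6. Proof of Theorem 2(B)

Suppose that $r_n\ge c\sqrt{n\ln\ln\ln n}$ for all large $n$. Take $J,E,M$ from Lemma 1, with $F$ from Lemma 5. By (4), $V$ is unbounded. So the second alternative of Lemma 5 holds. By Lemma 2(B) and Assumption 2, every tail $(z,\infty)$, $z\in\mathcal X$, has positive $\nu$-measure.

Fix $y<z$ in $\mathcal X$ with $y\ge x_2$. Below, $C$ depends on neither point, while $C_y$ may depend on $y$. Put
$$\Gamma(s)=\int_{x>z}G_x(s)\,\nu(dx)\in(0,\omega(z)],\qquad D_m=\exp(2^m).$$
Let $I_m$ be the closure of $\{s\in I:\ D_m\le-\ln\Gamma(s)<D_m^2\}$. These intervals have disjoint interiors. Those with $m\ge m_0$ cover $I$, where $m_0\to\infty$ as $z\to\sup\mathcal X$.

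Apply Lemma 1 with
$$E'=E_m=\{\theta\in E:\tau(\theta)\in I_m\},\qquad n=\big\lceil\exp(e^{D_m/2})\big\rceil.$$
For large $m$, we have $r_n\ge c\sqrt{n2^m}$. By Theorem 1(A), the resulting chain $\mathbf a$ has $K\le n$ steps. We bound its length on three parts of $\mathcal X$.

*The part $x\le y$.* By Assumption 2 and Lemma 2(B), this contributes at most $C_y$ to $V(f,\mathbf a)$.

*The part $B=(y,z]$.* By Lemma 6(A), $\Gamma/G_z$ is nondecreasing. Hence $\ln G_z$ increases by at most $D_m^2$ on $I_m$. Lemma 7 with $D=D_m^2$ gives
$$\ell_B(K,I_m)\le\sqrt{2^{m+1}|I_m|\gamma_m}+C,\qquad\gamma_m=\gamma_B(I_m),\qquad\sum_m\gamma_m\le C_0\omega(y).$$

*The part $B=(z,\infty)$.* Put $\eta=e^{-D_m/2}$, so that $\Gamma\le\eta^2$ on $I_m$ and $\eta\ln n\le2$. Cut $I_m$ at the point $s^*$ at distance $\eta$ from its right end. If $|I_m|\le\eta$, there is only a right piece. On the left piece, convexity gives
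$$\gamma_B\le\int_BG_x'(s^*-)\,\nu(dx)\le\Gamma(s^*+\eta)/\eta\le\eta.$$
The right piece has length at most $\eta$, and $\gamma_B\le C_0\omega(x_2)$ on it. Apply Lemma 7 to both pieces with $D=n$:
$$\ell_B(K,I_m)\le C\sqrt{\eta\ln n}+C\le C.$$

By Lemma 2(A), the three bounds together give $V(f,\mathbf a)\le C_y+C\sqrt{2^m|I_m|\gamma_m}$. Then (3) yields
$$|E_m|\le C_y2^{-m/2}+C\sqrt{|I_m|\gamma_m}.$$
Sum over $m\ge m_0$ and use the Cauchy–Schwarz inequality:
$$|E|\le C_y2^{-m_0/2}+C\sqrt{|I|\,\omega(y)}.$$
Let first $z$, and then $y$, tend to $\sup\mathcal X$. We get $|E|=0$, a contradiction. $\square$
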